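\documentclass[final]{siamltex}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{The Maximal Variation of Garbling Sequences of Information Structures in Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Along a garbling sequence of information structures, one player gains information and the other loses it, so the value of every zero-sum game is monotone. We ask how far such a sequence can travel when each step is measured by the largest change in value over all finite-action games with costs bounded by one. If the total correlation of the state and the two measurements never exceeds $B$, we show that the largest possible sum of $N$ steps is $N\min\{1,(B+\sqrt B)/\log(N+1)\}$, up to absolute constants. The upper bound holds on standard Borel spaces, and the lower bound holds with a binary state and finite measurement spaces. In comparison, conditionally independent measurements allow at most $\sqrt{8BN}$. We also show that a setwise convergent garbling sequence whose terms are absolutely continuous with respect to product measures converges uniformly over these games, although its values need not converge to those of the setwise limit. Weak convergence does not suffice for this conclusion.
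\end{abstract}

\section{Introduction}

Blackwell \cite{Blackwell} showed that garbling describes when one source of information is better than another in every decision problem. P\k{e}ski \cite{Peski} found the corresponding order for zero-sum games. Hogeboom-Burr and Y\"uksel \cite{HY} introduced the sequences that are monotone in this order, under the name of garbling sequences, and studied the value of a fixed game along them.

For a fixed game the values are monotone and bounded, so their increments are summable. Different steps, however, may matter in different games. How many steps of a garbling sequence can each matter in \emph{some} game?

For a single decision maker, entropy gives the answer: a step worth $\epsilon$ uses up about $\epsilon^2$ units of mutual information. With two players, the correlation created when one player learns can be removed when the other forgets, so the same entropy can be used repeatedly. We determine the extent to which this is possible.

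\section{Preliminaries, Literature Review and Main Results}

\subsection{Information structures and games}

All spaces are standard Borel and logarithms are natural unless a base is shown. An \emph{information structure} is a probability measure $\mu$ on $\mathbb X\times\mathbb Y^1\times\mathbb Y^2$. The state $x$ has a fixed prior $\zeta$, and Player $i$ observes the measurement $y^i$, whose law is denoted by $\mu^i$. Measurement spaces may differ between structures. Write
\[
\mu^{\otimes}=\zeta\otimes\mu^1\otimes\mu^2 .
\]
We call $\mu$ \emph{absolutely continuous} if $\mu\ll\mu^\otimes$. This is equivalent to $\mu\ll\zeta\otimes Q^1\otimes Q^2$ for some probability measures $Q^1,Q^2$, which is Assumption A3 of \cite{HY}. A quantitative form of this assumption is a bound on the \emph{total correlation}
\[
I(\mu)=\int f\log f\,d\mu^\otimes,\qquad f=\frac{d\mu}{d\mu^\otimes},
\]
where $I(\mu)=\infty$ if $f$ does not exist. For finite $\mathbb X$, it differs from the mutual information between $y^1$ and $y^2$ by at most $\log|\mathbb X|$.

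A \emph{game} $g$ consists of finite action sets $\mathbb U^1,\mathbb U^2$ and a measurable cost $c:\mathbb X\times\mathbb U^1\times\mathbb U^2\to[-1,1]$. A policy $\gamma^i$ is a stochastic kernel from $\mathbb Y^i$ to $\mathbb U^i$. Player 1 minimizes the expected cost $J(g,\mu,\gamma^1,\gamma^2)$, and Player 2 maximizes it. The policy sets are convex and weak$^*$ compact, and $J$ is affine and continuous in each policy. By the minimax theorem \cite{Sion}, the game has a value $J^*(g,\mu)$ and optimal policies.

\subsection{Garbling sequences and their variation}

Given stochastic kernels $\kappa^1$ and $\kappa^2$, let $\kappa^1\mu$ and $\mu\kappa^2$ be the structures obtained by passing $y^1$ through $\kappa^1$ and $y^2$ through $\kappa^2$, respectively.

\begin{definition}
A finite or infinite sequence $(\mu_m)$ is a \emph{garbling sequence} if there are kernels such that
\begin{equation}\label{garb}
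\kappa^1_m\mu_{m+1}=\mu_m\kappa^2_m\quad\text{for all }m,
\end{equation}
or such that $\mu_{m+1}\kappa^2_m=\kappa^1_m\mu_m$ for all $m$.
\end{definition}

These are the minimizer-garbling and maximizer-garbling sequences of \cite{HY}. Exchanging the players turns one kind into the other, so we assume (\ref{garb}) in all proofs. Garblings of different players commute, and therefore a subsequence of a garbling sequence is a garbling sequence.

The \emph{value-distance} of \cite{GPR} is
\[
d(\mu,\nu)=\sup_g|J^*(g,\mu)-J^*(g,\nu)|.
\]
We call $\sum_{m<N}d(\mu_m,\mu_{m+1})$ the \emph{variation} of $\mu_0,\dots,\mu_N$. With the convention $\|\mu-\nu\|_{TV}=\sup_{|\varphi|\le1}|\int\varphi\,d(\mu-\nu)|$, we have
\begin{equation}\label{easy}
J^*(g,\mu)\le J^*(g,\nu)+\|\kappa^1\mu-\nu\kappa^2\|_{TV}
\end{equation}
whenever $\kappa^1$ maps Player 1's space under $\mu$ to that under $\nu$, and $\kappa^2$ maps Player 2's space under $\nu$ to that under $\mu$. Indeed, if $\gamma^1$ is optimal under $\nu$ and $\gamma^2$ is optimal under $\mu$, then $J^*(g,\mu)\le J(g,\kappa^1\mu,\gamma^1,\gamma^2)$ and $J(g,\nu\kappa^2,\gamma^1,\gamma^2)\le J^*(g,\nu)$. In particular, (\ref{garb}) makes $J^*(g,\mu_m)$ nonincreasing in $m$, and hence
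\begin{equation}\label{mono}
d(\mu_i,\mu_j)\ge d(\mu_m,\mu_{m+1})\qquad(i\le m<j).
\end{equation}

\subsection{Literature review}

\subsubsection{Single decision-maker problems}
When one agent receives more and more information, the posteriors form a martingale. Mertens and Zamir \cite{MZ} found the $\sqrt N$ asymptotics of the maximal variation of a bounded martingale. Neyman \cite{Neyman} bounded the variation of a martingale of probabilities by $\sqrt{2NH}$, where $H$ is the entropy of the prior, and showed that the resulting bound $\sqrt{2N\log|\mathbb X|}$ has the right order when $|\mathbb X|\le2^N$. Our problem is a two-player counterpart of theirs.

\subsubsection{Zero-sum games}
The comparison theorem of \cite{Peski} was extended to standard Borel spaces, under regularity conditions, in \cite{HYcomp}. Continuity of the value of a fixed game is studied in \cite[Chapter III]{MSZ} and in \cite{HY}. The closest work to ours is that of Gensbittel, P\k{e}ski and Renault. Inequality (\ref{easy}) is one half of their characterization of $d$, which we recall in the finite case.

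\begin{theorem}[Theorem 1 of \cite{GPR}]\label{gpr}
For information structures $\mu,\nu$ on the same finite spaces,
\[
\sup_g\big(J^*(g,\mu)-J^*(g,\nu)\big)=\min_{\kappa^1,\kappa^2}\|\kappa^1\mu-\nu\kappa^2\|_{TV}.
\]
\end{theorem}

They also constructed an infinite sequence whose terms are uniformly separated in $d$ \cite[Theorem 2]{GPR}. In it, the players observe alternate terms of longer and longer pieces of a pseudorandom Markov chain, and the games penalize inconsistent reports of these terms. Each step adds new links to the chain, so the total correlation grows linearly with the number of steps.

Our lower bound builds on this construction. We replace the chain by a weighted tree on which one player forgets while the other learns, so that only the links along one branch contribute to the total correlation at any time. We are not aware of an earlier nontrivial upper bound on the variation of garbling sequences with general correlated measurements.

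\subsection{Contributions}
\begin{itemize}
\item[(i)] Among garbling sequences with $N$ steps and total correlation at most $B$, the maximal variation has order
\[
N\min\Big\{1,\frac{B+\sqrt B}{\log(N+1)}\Big\},
\]
uniformly in $N\ge1$ and $B>0$ (Theorems \ref{upper} and \ref{lower}). For $B\ge1$ and small $\epsilon$, the longest $\epsilon$-separated such sequence has $\exp(\Theta(B/\epsilon))$ terms (Corollary \ref{count}).
\item[(ii)] There is an infinite garbling sequence with uniformly bounded densities whose $m$th step is at least a constant times $1/\log(m+1)$. This rate is optimal under a bound on total correlation (Theorem \ref{infinite}).
\item[(iii)] A setwise convergent garbling sequence of absolutely continuous structures converges in $d$ to an absolutely continuous structure (Theorem \ref{limit}). Examples show that this limit can have different values from the setwise limit, and that weak convergence is not enough.
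\end{itemize}

\section{An Upper Bound on the Variation}

\begin{theorem}\label{upper}
There is an absolute constant $C$ such that every garbling sequence $\mu_0,\dots,\mu_N$, $N\ge1$, with $I(\mu_m)\le B$ for all $m$ satisfies
\[
\sum_{m=0}^{N-1}d(\mu_m,\mu_{m+1})\le CN\min\Big\{1,\frac{B+\sqrt B}{\log(N+1)}\Big\}.
\]
\end{theorem}

We first represent the sequence as the diagonal of a two-parameter martingale. This requires only that each $\mu_m$ have a density $f_m=d\mu_m/d\mu_m^\otimes$.

By (\ref{garb}), $\kappa^1_m$ carries $\mu^1_{m+1}$ to $\mu^1_m$, and $\kappa^2_m$ carries $\mu^2_m$ to $\mu^2_{m+1}$. Let $P$ be a probability measure, with expectation $E$, under which the following three objects are independent: a state $x\sim\zeta$; a Markov chain $y^1_N,\dots,y^1_0$ with marginals $\mu^1_m$ and transitions $\kappa^1_m$; and a Markov chain $y^2_0,\dots,y^2_N$ with marginals $\mu^2_m$ and transitions $\kappa^2_m$. For $i\le m\le j$, put
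\[
\mathcal F_{i,j}=\sigma(x,y^1_0,\dots,y^1_i,y^2_j,\dots,y^2_N),\qquad
Z_{i,j}=E[f_m(x,y^1_m,y^2_m)\mid\mathcal F_{i,j}].
\]

\begin{lemma}\label{rep}
The variable $Z_{i,j}$ does not depend on the choice of $m\in[i,j]$, and it is a function of $(x,y^1_i,y^2_j)$. If $Z^-$ is a convex combination of $\{Z_{i,m}:i\le m\}$ and $Z^+$ is a convex combination of $\{Z_{m+1,j}:j\ge m+1\}$, then
\[
d(\mu_m,\mu_{m+1})\le E|Z^--Z^+|.
\]
\end{lemma}

\begin{proof}
By independence and the Markov property, conditioning $f_m(x,y^1_m,y^2_m)$ on $\mathcal F_{i,j}$ is the same as conditioning it on $(x,y^1_i,y^2_j)$. For $(i,j)=(m,m+1)$, the choices $m$ and $m+1$ give the densities of $\mu_m\kappa^2_m$ and of $\kappa^1_m\mu_{m+1}$ with respect to $\zeta\otimes\mu^1_m\otimes\mu^2_{m+1}$. These agree by (\ref{garb}). Since $\mathcal F_{i,j}\subset\mathcal F_{m,m+1}$ for $i\le m<j$, the first assertion follows.

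Consider the triple $(x,y^1_{m+1},y^2_m)$. Under $Z_{i,m}\,dP$ it has law $\kappa^1\mu_m$, where $\kappa^1$ first draws $y^1_i$ given $y^1_m$ and then draws $y^1_{m+1}$ given $y^1_i$, using the conditional laws under $P$. In the same way, under $Z_{m+1,j}\,dP$ its law has the form $\mu_{m+1}\kappa^2$. Both forms are preserved by convex combinations. Thus (\ref{easy}) gives
\[
0\le J^*(g,\mu_m)-J^*(g,\mu_{m+1})\le E|Z^--Z^+|
\]
for every game $g$.
\end{proof}

Note that $Z_{i,j}$ is a martingale along any shrinking sequence of intervals $[i,j]$. We will apply the following estimate to such martingales.

\begin{lemma}\label{mart}
Let $X_0,\dots,X_n$ be a nonnegative martingale of mean one with $E[X_n\log X_n]\le B$. Put $D_t=E[X_t\log X_t]-E[X_{t-1}\log X_{t-1}]$. For every $A\subset\{1,\dots,n\}$,
\[
E\Big|\sum_{t\in A}(X_t-X_{t-1})\Big|\le C_1\Big((1+B)\sum_{t\in A}D_t\Big)^{1/2},
\]
where $C_1$ is an absolute constant.
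\end{lemma}

\begin{proof}
Let $\Delta_t=X_t-X_{t-1}$ and $X^*=\max_tX_t$. Taylor's formula gives $a\log(a/b)-a+b\ge(a-b)^2/(2\max\{a,b\})$. Hence $E[\Delta_t^2/X^*]\le2D_t$, with $0/0=0$. Doob's $L\log L$ inequality \cite{Doob} gives
\[
EX^*\le\frac{e}{e-1}\big(1+E[X_n\log^+X_n]\big)\le3(1+B).
\]
Davis's inequality \cite{Davis} bounds the expected maximal absolute value of a martingale starting at zero by an absolute constant times the expectation of its square function. The left side of the claim is therefore at most a constant times
\[
E\Big(\sum_{t\in A}\Delta_t^2\Big)^{1/2}\le(EX^*)^{1/2}\Big(\sum_{t\in A}E[\Delta_t^2/X^*]\Big)^{1/2},
\]
and the result follows.
\end{proof}

\medskip
\noindent\emph{Proof of Theorem \ref{upper}.}
Since $d\le2$, it suffices to prove the bound given by the second term of the minimum. For a real interval $R=[s,t]$, let $Z(R)=Z_{i,j}$, where $i$ and $j$ are $\lfloor s\rfloor$ and $\lfloor t\rfloor$ truncated to $[0,N]$. Let $M(R)=E[Z(R)\log Z(R)]$. By Jensen's inequality, $0\le M(R)\le B$, and $M(R)$ does not increase when $R$ is enlarged.

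\emph{Step 1: Averaging over scales.}
Let $K=\lfloor\log_3N\rfloor+1$, so that $N+1\le3^K\le3N$. For $\xi\in[0,1)$ and $0\le k<K$, put $L_k=3^{k+\xi}\in[1,3N]$. For $\tau\in(m,m+1)$, Lemma \ref{rep} gives
\begin{equation}\label{avg}
d(\mu_m,\mu_{m+1})\le\frac1K\,E\Big|\sum_{k<K}\big(Z([\tau-L_k,\tau])-Z([\tau+1,\tau+1+L_k])\big)\Big|.
\end{equation}
For integers $r\ge0$, set $w_{k,r}=2^{-r}(1+L_k)$ and
\[
R^-_{k,r}=[\tau-L_k,\ \tau+w_{k,r}],\qquad R^+_{k,r}=[\tau+1-w_{k,r},\ \tau+1+L_k].
\]
Then $R^-_{k,0}=R^+_{k,0}$. Since $\tau$ is not an integer, for large $r$ the variables $Z(R^-_{k,r})$ and $Z(R^+_{k,r})$ equal the two variables in the $k$th term of (\ref{avg}). Telescoping in $r$ yields
\[
d(\mu_m,\mu_{m+1})\le\frac1K\sum_{\pm}\sum_{r\ge0}E\Big|\sum_{k<K}\big(Z(R^\pm_{k,r+1})-Z(R^\pm_{k,r})\big)\Big|.
\]

\emph{Step 2: Reduction to entropy increments.}
Since $L_k\ge1$, we have $2(1+L_k)\le1+3L_k$, that is, $w_{k,r}\le w_{k+1,r+1}$. For a fixed sign and a fixed $r$, it follows that
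\[
R^\pm_{0,r+1}\subset R^\pm_{0,r}\subset R^\pm_{1,r+1}\subset R^\pm_{1,r}\subset\cdots\subset R^\pm_{K-1,r}.
\]
Read from right to left, the corresponding variables $Z$ form a martingale. Applying Lemma \ref{mart} to every other increment gives
\begin{equation}\label{red}
d(\mu_m,\mu_{m+1})\le\frac{C_1\sqrt{1+B}}K\sum_\pm\sum_{r\ge0}\sqrt{e^\pm_r(\tau,\xi)},
\end{equation}
where $e^\pm_r(\tau,\xi)=\sum_{k<K}\big(M(R^\pm_{k,r+1})-M(R^\pm_{k,r})\big)$. Every term of this last sum is nonnegative.

\emph{Step 3: Averaging over translations and dilations.}
Define
\[
H(L)=\int_{-3N}^NM([s,s+L])\,ds.
\]
This function is nonincreasing and takes values in $[0,4NB]$. Put $\delta=2^{1-r}$, so that $L_k+w_{k,r}\le(1+\delta)L_k\le3^\delta L_k$. In the $k$th term of $e^-_r$, substitute $s=\tau-L_k$ and enlarge the range of integration to $[-3N,N]$. This gives
\begin{align*}
\int_0^Ne^-_r\,d\tau&\le\sum_{k<K}\big(H(L_k+w_{k,r+1})-H(L_k+w_{k,r})\big)\\
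&\le\sum_{k<K}\big(H(3^{k+\xi})-H(3^{k+\xi+\delta})\big).
\end{align*}
Integrating in $\xi$, we obtain
\begin{align*}
\int_0^1\!\!\int_0^Ne^-_r\,d\tau\,d\xi&\le\int_0^K\big(H(3^z)-H(3^{z+\delta})\big)\,dz\\
&\le\int_0^\delta H(3^z)\,dz\le8NB\,2^{-r}.
\end{align*}
The same bound holds for $e^+_r$, using $\int_1^{4N+1}M([t-L,t])\,dt$ in place of $H(L)$.

Finally, integrate (\ref{red}) over $\tau$ and $\xi$ and apply the Cauchy--Schwarz inequality:
\[
\sum_{m<N}d(\mu_m,\mu_{m+1})\le\frac{2C_1N\sqrt{8B(1+B)}}K\sum_{r\ge0}2^{-r/2}.
\]
Since $\sqrt{B(1+B)}\le B+\sqrt B$ and $K\ge\log_3(N+1)$, the theorem follows.\hfill$\Box$

\begin{remark}\label{ci}
Suppose also that the measurements are conditionally independent given $x$ under every $\mu_m$. This includes the case of a single decision maker. Then $E[Z_{i,j}\log Z_{i,j}]=I^1_i+I^2_j$, where $I^1_m$ and $I^2_m$ are the mutual informations between the state and the two measurements under $\mu_m$. Lemma \ref{rep} and Pinsker's inequality, with $Z_{m,m+1}$ as an intermediate point, give
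\[
d(\mu_m,\mu_{m+1})\le\sqrt{2(I^2_m-I^2_{m+1})}+\sqrt{2(I^1_{m+1}-I^1_m)}.
\]
The squared steps thus sum to at most $8B$, and the variation is at most $\sqrt{8BN}$.
\end{remark}

\section{Garbling Sequences of Maximal Variation}

For general correlated measurements, Theorem \ref{upper} is sharp in both parameters.

\begin{theorem}\label{lower}
There is an absolute constant $c_1>0$ with the following property. For all $N\ge1$ and $B>0$ there is a garbling sequence $\mu_0,\dots,\mu_N$, with a uniform binary state and finite measurement spaces, such that $I(\mu_m)\le B$ for all $m$ and
\[
d(\mu_m,\mu_{m+1})\ge c_1\min\Big\{1,\frac{B+\sqrt B}{\log(N+1)}\Big\}\qquad(0\le m<N).
\]
\end{theorem}

We derive this from a construction on trees. We consider rooted ordered trees in which the root has two children and every other node has zero or two. Write $|v|$ for the depth of $v$, and count $v$ among its own descendants. We require that all leaves have even depth, that every node have a leaf among its descendants, and that the leaves form a finite or infinite sequence $\ell_0,\ell_1,\dots$ from left to right.

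A \emph{weighted tree} is such a tree together with weights
\[
2^{-|v|}\le p_v\le1/2\qquad(v\text{ not the root})
\]
that are nonincreasing along each branch. We also regard $p_v$ as the weight of the edge joining $v$ to its parent. Let $S_m\ge1/2$ be the total weight of the path from the root to $\ell_m$.

\begin{proposition}\label{tree}
There is an absolute constant $c_0>0$ such that every weighted tree admits a garbling sequence $(\mu_m)$, with one term for each leaf and a uniform binary state, satisfying
\[
\mu_m\le e^{14S_m}\mu_m^\otimes\quad(m\ge0),\qquad d(\mu_{m-1},\mu_m)\ge c_0\,p_{\ell_m}\quad(m\ge1).
\]
If the tree is finite, so are the measurement spaces.
\end{proposition}

\begin{proof}
Let $\eta\le1/16$ be a sufficiently small positive absolute constant, and put $\eta_t=4^{-t}\eta$. An integer $n$ will be chosen depending only on $\eta$. The constants in $O(\cdot)$ do not depend on $\eta$, $n$ or the tree.

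\emph{Step 1: Forbidden pairs.}
Give node $v$ the set of labels $\mathbb A_v=\{1,\dots,32^{|v|}n\}$. For each edge $vw$, declare each pair in $\mathbb A_v\times\mathbb A_w$ \emph{forbidden}, independently, with probability equal to the weight of the edge. A \emph{test} at $v$ is a pair $(w,b)$, where $w$ is a neighbor of $v$ and $b\in\mathbb A_w$. A label $a\in\mathbb A_v$ fails this test if $(a,b)$ is forbidden. We claim that the forbidden pairs can be fixed so that the following holds.

\begin{itemize}
\item[(P)] For every node $v$, every family of at most six distinct tests at $v$, and every pattern of passes and failures, the fraction of $\mathbb A_v$ showing that pattern is within $\eta_{|v|}$ of its probability when the tests fail independently with probabilities given by their edge weights.
\end{itemize}

At a node of depth $t$ there are at most $(7n\,32^{t+1})^6$ choices of a family and a pattern. For each choice, the outcomes of different labels are independent. By Hoeffding's inequality, (P) fails with probability at most
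\[
\sum_{t\ge0}2^t\,(7n\,32^{t+1})^6\cdot2\exp(-2n\eta^22^t).
\]
This is less than one for large $n$. Fix such an $n$ and a choice of forbidden pairs satisfying (P).

For a non-root node $w$ and a label $a$ of its parent, let $q_w(a)$ be the fraction of $\mathbb A_w$ that is not forbidden with $a$. By (P) and $\eta_{|w|}\le p_w/2$,
\begin{equation}\label{q}
|q_w(a)-(1-p_w)|\le\eta_{|w|},\qquad q_w(a)\ge1-\tfrac32p_w\ge\max\{\tfrac14,e^{-3p_w}\}.
\end{equation}

\emph{Step 2: The information structures.}
Draw the label $a_o$ of the root $o$ uniformly. Proceeding down the tree, draw each $a_w$ uniformly from the labels not forbidden with the label of its parent, using fresh randomness. Given all labels, let $x=1$ with probability $\pi(a_o)$ and $x=0$ otherwise, where $\pi(a)=(a-\frac12)/n$. Then $x$ is uniform.

Player 1 owns the nodes of even depth, and Player 2 owns those of odd depth. Under $\mu_m$,
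\begin{itemize}
\item Player 1 observes the labels of his nodes that have a descendant $\ell_i$ with $i\le m$;
\item Player 2 observes the labels of her nodes that have a descendant $\ell_i$ with $i\ge m$.
\end{itemize}
Relation (\ref{garb}) holds with kernels that delete coordinates.

\emph{Step 3: The density bound.}
Fix $m$. Define the \emph{core} to consist of the path from $o$ to $\ell_m$, together with those children of path nodes whose labels are observed. The core is a subtree with at most two nodes of each depth. Let $\nu$ be the structure in which the players observe only their labels in the core.

Let $w$ be a child of a path node lying to the left of the path. Only Player 1 observes labels in the subtree of $w$. Given $x$ and the core labels, the law of this subtree depends only on $a_w$ if $|w|$ is even, and only on the label of the parent of $w$ if $|w|$ is odd. In both cases that label is one of Player 1's core labels. The same holds for Player 2 to the right of the path, and the different subtrees are conditionally independent. Hence $\mu_m=\kappa^1\nu\kappa^2$ for suitable kernels. These kernels carry $\nu^\otimes$ to $\mu_m^\otimes$, so it suffices to prove the bound for $\nu$.

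The density of $\nu$ with respect to the uniform law is
\[
2\,\pi(a_o)^x(1-\pi(a_o))^{1-x}\prod_{vw}\frac{\mathbf 1\{(a_v,a_w)\text{ is not forbidden}\}}{q_w(a_v)},
\]
where the product is over core edges, with $v$ the parent. An off-path child of the root has weight $1/2$, and any other off-path child has weight at most that of its parent. The core thus has total weight at most $3S_m$. By (\ref{q}), the density is at most $2e^{9S_m}$.

To compute the marginal density of one player's labels, average over $x$ and over the opponent's labels. Each edge has exactly one endpoint owned by the opponent, so the result is a product with one factor for each core node $v$ of the opponent. By (P) and (\ref{q}), that factor is $1+O(\eta_{|v|})$. Both marginal densities are therefore at least $1/2$ when $\eta$ is small. It follows that $\nu\le8e^{9S_m}\nu^\otimes\le e^{14S_m}\nu^\otimes$.

\emph{Step 4: A reporting game.}
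Fix $m\ge1$ and let $o=v_0,v_1,\dots,v_k=\ell_m$ be the path, where $k$ is even. Abbreviate $a_t=a_{v_t}$ and $p_t=p_{v_t}$. In the game $g$, the owner of each $v_t$ reports a label $b_t\in\mathbb A_{v_t}$. Say that edge $t\in\{1,\dots,k\}$ is \emph{violated} if $(b_{t-1},b_t)$ is forbidden. Let $h=(-1)^t$ if $t$ is the first violated edge, and let $h=0$ if no edge is violated. Thus the first violation is charged to the owner of $v_t$. The cost is
\[
c=\frac12\big(x-\pi(b_0)\big)^2+\frac{h}{4n^2}.
\]

Suppose that one player reports truthfully and that the other, the \emph{deviator}, uses an arbitrary policy. Define the deviator's \emph{loss} to be $h$ for Player 1 and $-h$ for Player 2. Let $\mathcal G$ be generated by the deviator's reports and by the labels of all the deviator's nodes in the tree, whether observed or not. Put $\rho=\frac14p_k\mathbf 1\{b_k\ne a_k\}$. We claim that
\begin{equation}\label{loss}
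E[\text{loss}\mid\mathcal G]\ge\rho\qquad\text{on the event }\{b_0=a_0\}.
\end{equation}
If no report is false, both sides vanish. Otherwise let $s\ge1$ be the first index with $b_s\ne a_s$.

Given $\mathcal G$, the labels of the truthful player are independent, by the Markov property on the tree. For a path node $v_t$ of that player, the conditional probability of $a_t=a$ is proportional to
\[
\mathbf 1\{a\text{ passes the test }(w,a_w)\text{ for every neighbor }w\}\prod_{w\text{ child of }v_t}q_w(a)^{-1}.
\]
By (\ref{q}), this law is within $O(\eta_t)$ in total variation of the uniform law on the labels passing these tests. There are at most three such tests, so at least a fraction $\frac18-\eta$ of the labels pass them. False reports at $v_{t-1}$ and $v_{t+1}$ supply at most two further tests, distinct from the previous ones.

Consider the \emph{ideal model} in which edges are violated independently: edge $t$ is violated with probability $p_t$ if the deviator's report at its endpoint is false, and is never violated otherwise. By (P), the joint law of the violations on the path edges at $v_t$ is within $O(\eta_t)$ of its ideal law. Edges before $s$ are not violated in either model. The conditional expected loss therefore differs from the ideal one by at most
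\begin{equation}\label{err}
\sum_{t\ge s-1}O(\eta_t)=O(4^{-s}\eta)\le p_s^2/2,
\end{equation}
where we used $p_s\ge2^{-s}$ and took $\eta$ small.

For an index $t$ owned by the deviator, let $V_t$ be the ideal expected loss when the edges before $t$ are ignored. Set $V_t=0$ for $t>k$. If $b_t=a_t$, then $V_t=V_{t+2}$. If $b_k\ne a_k$, then $V_k=p_k$. If $t<k$ and $b_t\ne a_t$, then
\[
V_t=p_t-(1-p_t)p_{t+1}+(1-p_t)(1-p_{t+1})V_{t+2}.
\]
We show by backward induction that
\[
V_t\ge\rho+\tfrac12p_t^2\,\mathbf 1\{b_t\ne a_t\}\qquad(t\le k).
\]
If Player 1 is the deviator, this holds at $t=k$. If Player 2 is the deviator, the induction starts from $V_{k+1}=0=\rho$. The step for a true report is immediate. For a false report, the inequalities $p_{t+1}\le p_t$ and $0\le\rho\le p_t/4$ give
\[
V_t\ge p_t^2+(1-2p_t)\rho\ge\rho+p_t^2/2 .
\]
The ideal expected loss is $V_s$, so (\ref{err}) implies (\ref{loss}).

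\emph{Step 5: The change in value.}
Let $\sigma=\frac12E(x-\pi(a_0))^2$. Under $\mu_m$, Player 1 can report truthfully, and (\ref{loss}) gives $J^*(g,\mu_m)\le\sigma$.

Under $\mu_{m-1}$, Player 2 can report truthfully. Let Player 1 be the deviator, so that $E[x\mid\mathcal G]=\pi(a_0)$. On $\{b_0\ne a_0\}$, the conditional mean of the quadratic part of the cost exceeds its truthful value by at least $1/(2n^2)$, while the other part is at least $-1/(4n^2)$. Together with (\ref{loss}) and $\rho\le1$, this gives
\[
E[c]\ge\sigma+\frac{E[\rho]}{4n^2}.
\]
Player 1 does not observe $a_k$ under $\mu_{m-1}$. Given all other labels, $a_k$ is uniform on at least two values, so $b_k\ne a_k$ with probability at least $1/2$. Hence $J^*(g,\mu_{m-1})\ge\sigma+p_k/(32n^2)$, and we take $c_0=1/(32n^2)$.
\end{proof}

\medskip
\noindent\emph{Proof of Theorem \ref{lower}.}
Let $k$ be the smallest even integer with $2^k\ge N+1$. Then $2\le k\le3\log_2(N+1)$. For $0<p\le1/2$, apply Proposition \ref{tree} to the complete binary tree of depth $k$ with weights $p_v=\max\{p,2^{-|v|}\}$, and keep the first $N+1$ terms. Every step is at least $c_0p$, and $S_m\le1+kp$.

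If $B\ge28$, take $p=\min\{1/2,B/(28k)\}$. Then $I(\mu_m)\le14S_m\le B$, and the required bound follows.

If $B<28$, take $p=1/k$, so that $\mu_m\le e^{28}\mu_m^\otimes$. Put $\theta=e^{-14}\sqrt B<1$, and for any structure $\mu$ write $\mu^{(\theta)}=\theta\mu+(1-\theta)\mu^\otimes$. This operation preserves the three marginals and commutes with garblings. Thus $(\mu_m^{(\theta)})$ is a garbling sequence. Since relative entropy is at most the $\chi^2$-divergence,
\[
I(\mu_m^{(\theta)})\le\theta^2\int(f_m-1)^2\,d\mu_m^\otimes\le\theta^2e^{28}=B.
\]
If $\|\mu^{(\theta)}-\nu^{(\theta)}\|_{TV}=\delta$, then the corresponding measurement marginals differ by at most $\delta$. Hence $\|\mu^\otimes-\nu^\otimes\|_{TV}\le2\delta$, and so $\theta\|\mu-\nu\|_{TV}\le3\delta$. Embed all measurement spaces in a common finite set and apply this to the pairs $\kappa^1\mu_m$ and $\mu_{m+1}\kappa^2$. Theorem \ref{gpr} gives
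\[
d(\mu_m^{(\theta)},\mu_{m+1}^{(\theta)})\ge\frac\theta3\,d(\mu_m,\mu_{m+1})\ge\frac{c_0e^{-14}\sqrt B}{3k}.
\]
As $B+\sqrt B\le7\sqrt B$ in this case, the proof is complete.\hfill$\Box$

\begin{corollary}\label{count}
Let $\Lambda(\epsilon,B)$ be the largest number of terms in a garbling sequence with total correlation at most $B$ and pairwise value-distances at least $\epsilon$. For $B>0$ and $0<\epsilon\le c_1$,
\[
\big\lfloor e^{c_1(B+\sqrt B)/\epsilon}\big\rfloor\le\Lambda(\epsilon,B)\le e^{C(B+\sqrt B)/\epsilon}.
\]
\end{corollary}

\begin{proof}
For such a sequence with $N+1\ge2$ terms, Theorem \ref{upper} gives $\epsilon\le C(B+\sqrt B)/\log(N+1)$. The lower bound is trivial if the left side equals one. Otherwise apply Theorem \ref{lower} with $N+1$ equal to the left side, and use (\ref{mono}).
\end{proof}

A single sequence can attain the logarithmic rate at all horizons.

\begin{theorem}\label{infinite}
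\begin{itemize}
\item[(i)] There is an infinite garbling sequence with a uniform binary state such that $\mu_m\le e^{28}\mu_m^\otimes$ for all $m$ and
\[
d(\mu_{m-1},\mu_m)\ge\frac{c_0}{4\log_2(m+1)}\qquad(m\ge1).
\]
In particular, no positive power of its steps is summable.
\item[(ii)] In any garbling sequence with total correlation at most $B$, every set of $N\ge1$ steps contains one of size at most $C(B+\sqrt B)/\log(N+1)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take an infinite branch $s_0,s_1,\dots$, where $s_0$ is the root and $s_{j+1}$ is the right child of $s_j$. Let the left child of $s_j$ be the root of a complete binary subtree $\mathcal T_j$ whose leaves have depth $2^{j+1}$ in the whole tree. Give $s_j$, $j\ge1$, the weight $2^{-j}$, and give every node of $\mathcal T_j$ the weight $2^{-j-1}$. This is a weighted tree with $S_m\le2$.

The subtree $\mathcal T_j$ has $2^{2^{j+1}-j-1}\ge2^{2^j}$ leaves. If $\ell_m\in\mathcal T_j$ with $j\ge1$, then $m\ge2^{2^{j-1}}$, and so $p_{\ell_m}\ge1/(4\log_2m)$. In the remaining case $m=1$ we have $p_{\ell_1}=1/2$. Proposition \ref{tree} now applies.

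(ii) If the steps start at $m_1<\dots<m_N$, apply Theorem \ref{upper} to the subsequence with indices $m_1,m_1+1,m_2+1,\dots,m_N+1$, and use (\ref{mono}).
\end{proof}

\section{Setwise and Weak Convergence}

We return to the modes of convergence considered in \cite{HY}. Under setwise convergence, no bound on total correlation is needed to obtain uniformity over games.

\begin{theorem}\label{limit}
Let $(\mu_m)_{m\ge0}$ be a garbling sequence of absolutely continuous structures. Suppose either that $\sup_mI(\mu_m)<\infty$, or that the $\mu_m$ are defined on common spaces and converge setwise. Then there is an absolutely continuous structure $\nu$, possibly on other measurement spaces, such that $d(\mu_m,\nu)\to0$.
\end{theorem}

\begin{proof}
\emph{Step 1: Uniform integrability.}
Let $f_m=d\mu_m/d\mu_m^\otimes$ and $\omega(T)=\sup_m\mu_m(f_m>T)$. We claim that $\omega(T)\to0$ as $T\to\infty$. If $I(\mu_m)\le B$ for all $m$, then $\omega(T)\le(B+1)/\log T$ for $T>1$.

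In the setwise case, put $Q^i=\sum_m2^{-m-1}\mu^i_m$ and $\lambda=\zeta\otimes Q^1\otimes Q^2$. Let $\phi_m=d\mu_m/d\lambda$ and $\alpha^i_m=d\mu^i_m/dQ^i$. Then $f_m=\phi_m/(\alpha^1_m\alpha^2_m)$ holds $\mu_m$-almost surely, and $\mu^i_m(\alpha^i_m<1/T)\le1/T$. Hence
\[
\mu_m(f_m>T^3)\le\mu_m(\phi_m>T)+2/T.
\]
By the Vitali--Hahn--Saks theorem \cite[Section III.7]{DS}, a setwise convergent sequence of probability measures dominated by $\lambda$ is uniformly absolutely continuous with respect to $\lambda$. Since $\lambda(\phi_m>T)\le1/T$, the claim follows.

\emph{Step 2: The sequence is Cauchy in $d$.}
Suppose not. After passing to a subsequence, all steps are at least some $\epsilon>0$. Apply Lemma \ref{rep} to the first $2^K$ terms. If $[i,m]$ and $[m+1,j]$ are the two halves of $[i,j]$, then $E|Z_{i,m}-Z_{m+1,j}|\ge\epsilon$. One of these two variables is therefore at $L^1$ distance at least $\epsilon/2$ from $Z_{i,j}$. Starting from $[0,2^K-1]$ and choosing such a half $K$ times, we obtain a martingale $X_0,\dots,X_K$ with $E|X_t-X_{t-1}|\ge\epsilon/2$ for all $t$, and with $X_K=Z_{m,m}$ for some $m$.

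Split this martingale according to $X_K=\min\{X_K,T\}+(X_K-T)^+$. The first terminal value has second moment at most $T$, and the second has mean at most $\omega(T)$. Using orthogonality of increments for the first part, we get
\[
K\epsilon/2\le\sqrt{KT}+2K\omega(T).
\]
This fails if $T$ and then $K$ are chosen large enough.

\emph{Step 3: Construction of the limit.}
We use a version of the compactness argument for belief spaces in \cite[Chapter III]{MSZ}. Give $\mathbb X$ a compact metrizable topology that generates its Borel sets. Choose games $g_1,g_2,\dots$ with costs continuous in $x$ such that, for every pair of sizes of the action sets, these costs are dense in $L^1(\zeta)$ among all costs bounded by one. Let $\mathbb U^i_k$ be the action sets of $g_k$, and let $\Theta^i=\prod_k\mathcal P(\mathbb U^i_k)$ be the product of the corresponding simplices. This space is compact and metrizable.

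Let $\gamma^i_{m,k}$ be optimal for Player $i$ in $g_k$ under $\mu_m$. Let $\nu_m$ be the image of $\mu_m$ when each $y^i$ is replaced by $(\gamma^i_{m,k}(y^i))_k\in\Theta^i$. Let $\nu$ be a weak limit point of $(\nu_m)$. Its state marginal is $\zeta$.

Denote by $\pi^i_k$ the policy that plays the $k$th coordinate of the measurement. For every continuous policy $\gamma^2$ on $\Theta^2$, optimality gives $J(g_k,\nu_m,\pi^1_k,\gamma^2)\le J^*(g_k,\mu_m)$. Therefore
\[
J(g_k,\nu,\pi^1_k,\gamma^2)\le\lim_mJ^*(g_k,\mu_m).
\]
Continuous policies are dense among all policies in $L^1(\nu^2)$, so this holds for every $\gamma^2$. Together with the symmetric inequality for $\pi^2_k$, it gives $J^*(g_k,\nu)=\lim_mJ^*(g_k,\mu_m)$.

Replacing a cost $c$ by $c'$ changes the value under any structure by at most $\int\max_{u^1,u^2}|c-c'|\,d\zeta$. The convergence of values thus extends to all games. By Step 2 it is uniform, that is, $d(\mu_m,\nu)\to0$.

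Finally, for continuous $\varphi$ with $0\le\varphi\le1$,
\[
\int\varphi\,d\nu_m\le T\int\varphi\,d\nu_m^\otimes+\omega(T).
\]
This inequality passes to $\nu$, and then to indicators of Borel sets by approximation in $L^1(\nu+\nu^\otimes)$. Since $\omega(T)\to0$, we conclude that $\nu\ll\nu^\otimes$.
\end{proof}

The structure $\nu$ cannot in general be taken to be the setwise limit.

\begin{example}\label{moving}
Let $x$ be uniform on $\{0,1\}$, and let $y^2$ be constant. Under $\mu_m$, let $y^1=(y(0),y(1),\dots)$, where $y(m)=x$ and the other coordinates are independent fair bits. Let $\mu$ be the law under which $x$ and all the bits are independent and fair. Then $d\mu_m/d\mu=1+(-1)^{x+y(m)}$. The functions $(-1)^{x+y(m)}$ are orthonormal, so $\mu_m\to\mu$ setwise.

Consecutive terms differ by a transposition of coordinates. The sequence is therefore both minimizer-garbling and maximizer-garbling. For the cost $(x-u^1)^2$, with actions in $\{0,\frac12,1\}$ or in $[0,1]$,
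\[
J^*(g,\mu_m)=0\quad\text{for all }m,\qquad J^*(g,\mu)=1/4.
\]
Thus lower semicontinuity fails. Exchanging the players and changing the sign of the cost shows that upper semicontinuity fails as well.

With action sets $[0,1]$, these examples meet the hypotheses of the two semicontinuity theorems for garbling sequences in Section 3 of the arXiv version of \cite{HY}. Those statements therefore need a further assumption. None of our proofs uses them.
\end{example}

Nor can setwise convergence be replaced by weak convergence in Theorem \ref{limit}.

\begin{example}
Take the tree from the proof of Theorem \ref{infinite}, with all weights equal to $1/2$. Proposition \ref{tree} gives a garbling sequence of absolutely continuous structures whose steps are all at least $c_0/2$. This is a variant of the sequence in \cite[Theorem 2]{GPR}. Embed both measurement spaces of $\mu_m$ in $[0,1/(m+1)]$ by Borel injections. This preserves all values, the garbling relations and absolute continuity. The resulting sequence converges weakly to $\zeta\otimes\delta_0\otimes\delta_0$, but it is not Cauchy in $d$.
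\end{example}

\section{Conclusion}

Under a fixed bound on total correlation, a garbling sequence with $N$ steps can have variation of order $N/\log N$, and no more. Conditional independence of the measurements reduces the upper bound to order $\sqrt N$. The larger rate arises because correlation can be created by one player's learning and removed by the other's forgetting, at every scale of a binary tree. For absolutely continuous structures, setwise convergence of a garbling sequence forces its values to converge uniformly over finite-action games with costs bounded by one. The limiting values belong to an information structure, which need not be the setwise limit.

\end{document}
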